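\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}
\title{Short proofs of posterior contraction and asymptotic normality
for covariate-parameter relationships}
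\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Lie's Bayesian analysis of population models in which an unknown
function of an individual's covariates supplies the parameters of a linear
differential equation. We give a short, direct proof of posterior contraction,
at the original rate and for every covariate distribution. The proof writes a
posterior probability as a product of three random variables and bounds their
means. It needs no tests and no metric entropy. We also prove a Bernstein--von
Mises theorem in total variation, without empirical process theory. The original
statements omit two hypotheses, as we show by counterexamples. Recovery of the
parameters requires an injective coefficient map, and the Bernstein--von Mises
theorem requires a condition linking the functional to the prior. We prove
injectivity for the two-compartment model of pharmacokinetics.
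\end{abstract}

\section{Introduction}

In population pharmacokinetics, all patients share one differential equation,
but each has their own parameters. A standard example is the two-compartment
model
\begin{equation}\label{eq:two}
 V_1\dot s_1=Q(s_2-s_1)-CL\,s_1,\qquad V_2\dot s_2=Q(s_1-s_2),
\end{equation}
with volumes $V_1,V_2$, flow rate $Q$ and clearance $CL$. A clinical study
records the blood concentration $s_1$ at a few times, along with covariates such
as age and weight. From these data one wants to learn the covariate-to-parameter
map (CPM), which assigns a parameter vector to each covariate vector.

Lie \cite{Lie} places a rescaled Gaussian prior on the CPM. The main result
\cite[Theorem 4.2]{Lie} has three conclusions: the posterior contracts for the
regression function, it contracts for the CPM, and the posterior mean converges.
In each case the rate is $N^{-\alpha/(2\alpha+d)}$, for $N$ individuals, $d$
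covariates and prior smoothness $\alpha$. A Bernstein--von Mises theorem
\cite[Theorem 4.6]{Lie} builds on this result. Both theorems are derived from the
general theory in \cite{Nickl}. Our aim is to replace this whole chain of
arguments, including the part imported from \cite{Nickl}, by a short one.

\paragraph{Outline}
Section \ref{sec:ode} describes the differential equations, and Section
\ref{sec:forward} proves the one proposition that we need about the forward
operator. Section \ref{sec:bayes} contains the two main theorems, their proofs
and the counterexamples. Section \ref{sec:two} treats the model \eqref{eq:two},
and Section \ref{sec:conclusion} concludes. Three elementary proofs are placed in
the appendices.

\paragraph{Contributions}
The contraction proof behind \cite{Lie} uses Hellinger tests, metric entropy
bounds for Sobolev balls, the theorem relating entropy to Gaussian small ball
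probabilities, and the Gaussian isoperimetric inequality. Our proof of Theorem
\ref{thm:contraction} uses none of these. Its main step is one application of
Jensen's inequality (Lemma \ref{lem:key}), which controls both the numerator and
the denominator in Bayes' formula. From Gaussian measure theory we use only the
series expansion, Fernique's theorem and the Cameron--Martin formula.

The Bernstein--von Mises proof behind \cite{Lie} needs contraction in the
supremum norm and a likelihood expansion that is uniform in the parameter. Our
proof of Theorem \ref{thm:bvm} instead computes one exponential moment for a
fixed parameter. It gives a rate in total variation and applies for
$\alpha>d/2$, whereas the conditions in \cite{Lie} force $\alpha>d$.

The statements in \cite{Lie} need two corrections.
\begin{enumerate}
\item We prove the first conclusion of \cite[Theorem 4.2]{Lie} with no further
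hypothesis. The other two are false as stated. We show that they hold for all
admissible priors and truths \emph{if and only if} the coefficient map of the
equation is injective. Thus we prove the theorem for every equation for which it
is true, including \eqref{eq:two}.
\item \cite[Theorem 4.6]{Lie} imposes no relation between the functional and the
prior, and is false in that generality. We prove an error bound that applies to
every bounded test function and tends to zero under an explicit approximation
condition.
\end{enumerate}

\subsection{Related work}

The testing approach to contraction rates was developed in \cite{GGV} and applied
to Gaussian priors in \cite{VZ}. It underlies \cite{Nickl} and recent extensions
such as \cite{SS}. Walker and Hjort \cite{WH} observed that tests become
unnecessary if the likelihood is replaced by its square root; see \cite{BPY} for
rates. That replacement changes the posterior. We use their integrated square
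root likelihood as an auxiliary quantity for the ordinary posterior. To do so we
need a lower bound on the prior mass near every point of a regularisation set.
Such a bound implies an entropy bound, so our gain lies in the argument and not
in a weaker hypothesis. The complement of the regularisation set is handled as in
\cite{GGV}. The log-determinant in Lemma \ref{lem:det} is familiar from Gaussian
process prediction \cite{SKF}.

The usual route to semiparametric Bernstein--von Mises theorems is through
Laplace transforms \cite{CR,MNP,Nickl}. Rosa \cite{Rosa} recently used Stein's
method \cite{Stein} with a cutoff function instead, with applications to white
noise and histogram models. The last step in our proof of Theorem \ref{thm:bvm}
is a version of \cite[Lemma 1]{Rosa} for a constant direction. The remainder
still has to be controlled, and \cite[Theorem 1]{Rosa} assumes a bound on its
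supremum. We bound its posterior mean by a change of measure, in the spirit of
Kleijn's remote contiguity \cite{Kleijn}.

Counting zeros of exponential sums by Rolle's theorem is classical
\cite[Part V]{PS}, as is identifying parameters from the Taylor coefficients of
the output \cite{Poh}.

\subsection{Notation}

The covariates lie in a bounded domain $\cX\subset\R^d$ with smooth boundary, and
their law $\mu$ is an arbitrary Borel probability measure on $\cX$. We write
$|\cdot|$ and $\ang{\cdot,\cdot}$ for the Euclidean norm and inner product,
$\norm{\cdot}_\mu$ and $\ang{\cdot,\cdot}_\mu$ for those of $L^2(\mu)$, and
$\norm{f}_\infty=\sup_x|f(x)|$. The Sobolev space of $\R^{d_p}$-valued functions
on $\cX$ is $H^\alpha$; for $\alpha>d/2$ its elements are taken to be continuous.
Positive constants $c,C$ may change between occurrences. They never depend on
$N$, and a subscript $M$ marks dependence on a radius $M$.

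The parameter set is $\R^{d_p}$. This is implicit in \cite{Lie}, where the proof
of Proposition 3.3 requires it to contain every ball about the origin.

\section{The observed component of the linear ODE}\label{sec:ode}

For $p\in\R^{d_p}$, let $s(\cdot,p)$ solve $\dot s=A(p)s$ with $s(0,p)=s_0(p)$.
If $A(p)$ is diagonalisable over $\R$, then its first component has the form
\begin{equation}\label{eq:sum}
 s_1(t,p)=\sum_{i=1}^{\fd}a_i(p)e^{\lambda_i(p)t}.
\end{equation}
As in \cite{Lie}, we call $\fc=(a,\lambda):\R^{d_p}\to\R^{2\fd}$ the
\emph{coefficient map}. We keep the following part of
\cite[Assumptions 2.3 and 2.5]{Lie}.

\begin{assumption}\label{a:ode}
The representation \eqref{eq:sum} holds with $d_p=2\fd$. For every $p$, the
$a_i(p)$ are nonzero and the $\lambda_i(p)$ are real and distinct. The map $\fc$
is $C^1$ and its Jacobian is everywhere invertible.
\end{assumption}

The $\lambda_i$ are continuous and never meet, so we may label them such that
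$\lambda_1<\dots<\lambda_\fd$ on all of $\R^{d_p}$. The next lemma is proved in
Appendix \ref{app:aux}.

\begin{lemma}\label{lem:zeros}
Let $\beta_1,\dots,\beta_n\in\R$, with repetitions allowed. If a smooth function
$u:\R\to\R$ has $n$ distinct zeros and satisfies
$\prod_{i=1}^n(\partial_t-\beta_i)u=0$, then $u=0$.
\end{lemma}

\section{Forward operator for a finite time design}\label{sec:forward}

\begin{assumption}\label{a:design}
The observation times $t_1,\dots,t_{d_o}$ are distinct, $d_o\geq2\fd$, and
$s_1(t_j,p)>0$ for all $j$ and $p$.
\end{assumption}

Put $F(p)=(\log s_1(t_j,p))_{j\leq d_o}$, and let $J$ be the Jacobian of $F$. The
forward operator sends a CPM $\theta:\cX\to\R^{d_p}$ to
$\cG(\theta)=F\circ\theta$. By \eqref{eq:sum}, $F$ is as smooth as $\fc$. In
particular, it is bounded and Lipschitz on bounded sets.

\begin{proposition}[Stability]\label{prop:stab}
Suppose Assumptions \ref{a:ode} and \ref{a:design} hold. Then $J(p)$ is injective
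for every $p$. If $\fc$ is injective, then for every $M>0$ there is
$\Lambda_M<\infty$ such that
\begin{equation}\label{eq:stab}
 |p-q|\leq\Lambda_M|F(p)-F(q)|\qquad\text{whenever }|p|,|q|\leq M.
\end{equation}
\end{proposition}

\begin{proof}
Suppose $J(p)z=0$, and write $(a',\lambda')=D\fc(p)z$. The function
$t\mapsto\sum_i(a_i'+a_i(p)\lambda_i't)e^{\lambda_i(p)t}$ vanishes at every $t_j$
and is annihilated by $\prod_i(\partial_t-\lambda_i(p))^2$. It is zero by Lemma
\ref{lem:zeros}. The functions $e^{\lambda_it}$, $te^{\lambda_it}$ are linearly
independent and $a_i(p)\neq0$, so $a'=\lambda'=0$. Hence $z=0$.

Suppose $F(p)=F(q)$. Then $s_1(\cdot,p)-s_1(\cdot,q)$ vanishes at every $t_j$ and
is annihilated by $\prod_i(\partial_t-\lambda_i(p))(\partial_t-\lambda_i(q))$, so
it is also zero. The exponents are ordered and the prefactors are nonzero, so
$\fc(p)=\fc(q)$. Thus $F$ is injective if $\fc$ is.

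Finally, let $F$ be injective and suppose that \eqref{eq:stab} fails. Then the
ball contains points $p_l\neq q_l$ with $(F(p_l)-F(q_l))/|p_l-q_l|\to0$. Along a
subsequence, $p_l\to p$, $q_l\to q$ and $(p_l-q_l)/|p_l-q_l|\to z\neq0$. We have
$F(p)=F(q)$, so $p=q$. Since $F$ is $C^1$, the quotient tends to $J(p)z\neq0$, a
contradiction.
\end{proof}

\section{The Bayesian inverse problem and its posterior}\label{sec:bayes}

Under $P_\theta$, the data $D_N=(X_i,Y_i)_{i\leq N}$ satisfy
\[
 Y_i=\cG(\theta)(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad
 \varepsilon_i\sim\cN(0,\varsigma^2I),
\]
where all $X_i$ and $\varepsilon_i$ are independent and $\varsigma>0$ is known.
After dividing $Y_i$ and $F$ by $\varsigma$, we may assume that $\varsigma=1$.
The true CPM is $\theta_0$. The symbols $P_0$, $\E_0$ and $O_P$ refer to
$P_{\theta_0}$.

\begin{assumption}[Base prior]\label{a:prior}
$\cR$ is a separable normed space of Borel maps $\cX\to\R^{d_p}$ with
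$\norm{\cdot}_\infty\leq\norm{\cdot}_\cR$. The base prior $\Pi'$ is a centred
Gaussian measure on $\cR$, and its reproducing kernel Hilbert space $\cH$ embeds
continuously in $H^\alpha$ for some $\alpha>0$.
\end{assumption}

This is \cite[Assumption 4.1]{Lie}. As usual, Gaussian measures are understood to
be Radon. We use three textbook facts \cite[Chapters 2 and 3]{Bog}.
\begin{itemize}
\item[(G1)] The closed unit ball of $\cH$ is compact in $\cR$, so
$\norm{h}_\cR\leq C\norm{h}_\cH$. For any orthonormal basis $(e_j)$ of $\cH$, a
draw $\theta'\sim\Pi'$ satisfies $\theta'=\sum_j\xi_je_j$ almost surely in $\cR$,
where the $\xi_j=\xi_j(\theta')$ are independent standard normal variables.
\item[(G2)] (Fernique) $\Pi'(\norm{\theta'}_\cR>r)\leq Ce^{-cr^2}$ for all $r>0$.
\item[(G3)] (Cameron--Martin) $\Pi'(h+B)\geq e^{-\norm{h}_\cH^2/2}\,\Pi'(B)$ for
all $h\in\cH$ and all Borel sets $B=-B$.
\end{itemize}

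Set
\[
 \delta=\delta_N=N^{-\alpha/(2\alpha+d)},\qquad
 k=N\delta^2=N^{d/(2\alpha+d)}\geq1.
\]
The prior $\Pi_N$ is the law of $k^{-1/2}\theta'$. With the likelihood ratio
$L_\theta=\mathrm{d}P_\theta/\mathrm{d}P_0$, the posterior is
\[
 \Pi_N(B\mid D_N)=\frac1Z\int_BL_\theta\rd\Pi_N(\theta),\qquad
 Z=\int L_\theta\rd\Pi_N(\theta).
\]
We write $\E[\,\cdot\mid D_N]$ for posterior expectations. The regularisation
sets are
\[
 \Theta_N(M)=\{\theta=\theta_1+\theta_2\in\cR:\
 \norm{\theta_1}_\mu\leq M\delta,\ \norm{\theta_2}_\cH\leq M,\
 \norm{\theta}_\cR\leq M\}.
\]
The rate, the prior and these sets are the same as in \cite{Lie}.

\begin{theorem}[Posterior contraction]\label{thm:contraction}
Suppose Assumptions \ref{a:ode}, \ref{a:design} and \ref{a:prior} hold, and let
$\theta_0\in\cH$.
\begin{itemize}
\item[(i)] For every $b>0$ and every sufficiently large $M$ there is $m>0$ such
that the set
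\[
 G_N=\{\theta\in\Theta_N(M):\norm{\cG(\theta)-\cG(\theta_0)}_\mu\leq m\delta_N\}
\]
satisfies $\E_0\,\Pi_N(G_N^c\mid D_N)\leq e^{-bN\delta_N^2}$ for all $N$.
\item[(ii)] If $\fc$ is injective, then the same bound holds with $G_N$ replaced
by $\{\theta\in\Theta_N(M):\norm{\theta-\theta_0}_\mu\leq\Lambda_Mm\delta_N\}$,
and
\[
 \norm{\E[\theta\mid D_N]-\theta_0}_\mu=O_P(\delta_N).
\]
\end{itemize}
\end{theorem}

If we apply the theorem with $b+1$, then Markov's inequality gives
\[
 P_0\bigl(\Pi_N(G_N\mid D_N)\leq1-e^{-bN\delta_N^2}\bigr)
 \leq e^{-N\delta_N^2}\to0,
\]
and likewise in (ii). This is the form used in \cite[Theorem 4.2]{Lie}, where the
minus sign in the exponent is missing through a misprint.

We first study the prior. By (G1) and (G2), the natural map $\cH\to L^2(\mu)$ is
Hilbert--Schmidt. Hence $\cH$ has an orthonormal basis $(e_j)$ that is orthogonal
in $L^2(\mu)$, and the numbers $\tau_j=\norm{e_j}_\mu^2$ are summable. The
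Sobolev embedding enters only through the following bound, which we prove by
Fourier truncation in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:det}
$\Gamma:=\sum_j\log(1+\tau_j/\delta^2)\leq Ck$.
\end{lemma}

We measure distances in the norm
$\norm{f}_N=\max\{\norm{f}_\infty,\norm{f}_\mu/\delta\}$, and write
$B(\theta,r)=\{\eta\in\cR:\norm{\eta-\theta}_N\leq r\}$.

\begin{lemma}[Prior mass]\label{lem:prior}
For every $M>0$ there is $r_M>0$ such that, for all $N$,
\[
 \Pi_N(\Theta_N(M)^c)\leq e^{(C-cM^2)k},\qquad
 \inf_{\theta\in\Theta_N(M)}\Pi_N(B(\theta,r_M))\geq e^{-C_Mk}.
\]
\end{lemma}

\begin{proof}
Write $\theta=k^{-1/2}\sum_j\xi_je_j$. Let $\theta_2$ consist of the finitely
many terms with $\tau_j>\delta^2$, and let $\theta_1=\theta-\theta_2$. Then
\[
 \Xi:=k\bigl(\norm{\theta_2}_\cH^2+\norm{\theta_1}_\mu^2/\delta^2\bigr)
 =\sum_j\omega_j\xi_j^2,\qquad \omega_j=\min\{1,\tau_j/\delta^2\}.
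\]
For $\omega\in[0,1]$ we have
$\E e^{\omega\xi_j^2/4}=(1-\omega/2)^{-1/2}\leq(1+\omega)^{1/2}$. Thus
$\E e^{\Xi/4}\leq e^{\Gamma/2}$. If $\theta\notin\Theta_N(M)$, then $\Xi>M^2k$ or
$\norm{\theta}_\cR>M$. Markov's inequality, Lemma \ref{lem:det} and (G2) now give
the first bound.

For the second bound, (G2) shows that for every $r>0$,
\[
 e^{-\Gamma/2}=\int e^{-N\norm{\theta}_\mu^2/2}\rd\Pi_N(\theta)
 \leq\Pi_N(B(0,r))+e^{-r^2k/2}+Ce^{-cr^2k}.
\]
By Lemma \ref{lem:det}, a large fixed $r$ therefore gives
$\Pi_N(B(0,r))\geq e^{-Ck}$. Now take any
$\theta=\theta_1+\theta_2\in\Theta_N(M)$. Since
$\norm{\theta_1}_\infty\leq\norm{\theta}_\infty+\norm{\theta_2}_\infty$, we have
$\norm{\theta_1}_N\leq CM$. With $r_M=r+CM$, the ball $B(\theta,r_M)$ contains
$\theta_2+B(0,r)$. By (G3), this set has mass at least $e^{-M^2k/2-Ck}$.
\end{proof}

The next lemma is the main step. It compares the likelihood at a point with the
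integrated square root likelihood
\[
 I(B)=\int_BL_\eta^{1/2}\rd\Pi_N(\eta).
\]

\begin{lemma}\label{lem:key}
For every $M>0$ and every $\theta\in\Theta_N(M)$,
\[
 \E_0\bigl[L_\theta^2\big/I(B(\theta,r_M))^2\bigr]\leq e^{C_Mk}.
\]
In particular, $\E_0Z^{-1}\leq e^{C_0k}$ for a constant $C_0$.
\end{lemma}

\begin{proof}
Let $B=B(\theta,r_M)$. Jensen's inequality for $u\mapsto u^{-2}$ gives
\[
 \frac{L_\theta^2}{I(B)^2}
 \leq\frac1{\Pi_N(B)^3}\int_B\frac{L_\theta^2}{L_\eta}\rd\Pi_N(\eta).
\]
For $\eta\in B$ we have $\norm{\cG(\theta)-\cG(\eta)}_N\leq C_M$, because $F$ is
Lipschitz on bounded sets. Completing the square in the Gaussian density, and
using $e^u\leq1+C_Mu$ on a bounded interval of $[0,\infty)$, we obtain
\[
 \E_0\frac{L_\theta^2}{L_\eta}
 =\Bigl(\int e^{|\cG(\theta)-\cG(\eta)|^2}\rd\mu\Bigr)^N
 \leq(1+C_M\delta^2)^N\leq e^{C_Mk}.
\]
Lemma \ref{lem:prior} gives the first claim. For the second, fix $M$ such that
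$\theta_0\in\Theta_N(M)$ for all $N$ and take $\theta=\theta_0$. Then
$L_\theta=1$, and $Z\geq I(B)^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
A probability is at most its square root, and $\E_0L_\theta=1$. By the
Cauchy--Schwarz inequality and Lemmas \ref{lem:prior} and \ref{lem:key},
\[
 \E_0\,\Pi_N(\Theta_N(M)^c\mid D_N)
 \leq\bigl(\Pi_N(\Theta_N(M)^c)\,\E_0Z^{-1}\bigr)^{1/2}\leq\tfrac12e^{-bk}
\]
for all large $M$. Fix such an $M\geq\norm{\theta_0}_\infty$. It remains to treat
$\cA=\Theta_N(M)\setminus G_N$, which we may assume to be nonempty. Let
\[
 \cA^+=\{\eta\in\cR:\norm{\eta}_\infty\leq M+r_M,\
 \norm{\cG(\eta)-\cG(\theta_0)}_\mu\geq m\delta/2\}.
\]
Since $F$ is Lipschitz on bounded sets, $\cA^+$ contains $B(\theta,r_M)$ for
every $\theta\in\cA$ as soon as $m\geq C_M$. Now write
\begin{equation}\label{eq:three}
 \Pi_N(\cA\mid D_N)
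 =\Bigl(\int_\cA\frac{L_\theta}{I(\cA^+)}\rd\Pi_N(\theta)\Bigr)
 \cdot I(\cA^+)\cdot\frac1Z.
\end{equation}
By Lemma \ref{lem:key}, the first and third factors have mean at most $e^{C_Mk}$,
with $C_M$ independent of $m$. The second factor has mean at most
$e^{-c_Mm^2k}$. Indeed, for $\eta\in\cA^+$ the function
$|\cG(\eta)-\cG(\theta_0)|$ is bounded by $C_M$, and so
\[
 \E_0L_\eta^{1/2}
 =\Bigl(\int e^{-|\cG(\eta)-\cG(\theta_0)|^2/8}\rd\mu\Bigr)^N
 \leq\bigl(1-c_M\norm{\cG(\eta)-\cG(\theta_0)}_\mu^2\bigr)^N
 \leq e^{-c_Mm^2k}.
\]
A probability is also at most its cube root, so H\"older's inequality yields
\[
 \E_0\,\Pi_N(\cA\mid D_N)\leq e^{(2C_M-c_Mm^2)k/3}.
\]
For large $m$ this is at most $\frac12e^{-bk}$, which proves (i).

If $\fc$ is injective, then \eqref{eq:stab} gives
$\norm{\theta-\theta_0}_\mu\leq\Lambda_Mm\delta$ on $G_N$. This proves the first
claim of (ii). For the posterior mean, take $b=C_0+2$. By the Cauchy--Schwarz
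inequality,
\[
 \norm{\E[\theta\mid D_N]-\theta_0}_\mu\leq\Lambda_Mm\delta+
 \Bigl(\Pi_N(G_N^c\mid D_N)\cdot\frac1Z\cdot
 \int\norm{\theta-\theta_0}_\mu^2L_\theta\rd\Pi_N(\theta)\Bigr)^{1/2}.
\]
The three factors in the bracket have means at most $e^{-bk}$, $e^{C_0k}$ and
$C$. Hence the last term is $O_P(e^{-k})=O_P(\delta)$.
\end{proof}

The next result shows that the hypothesis in (ii) is necessary.

\begin{proposition}\label{prop:necessary}
Suppose that $\fc$ is not injective and that $\cH$ contains the constant maps.
Then each conclusion of Theorem \ref{thm:contraction}(ii) fails for some constant
$\theta_0$, even as a statement of consistency. This situation occurs under the
hypotheses of \cite[Theorem 4.2]{Lie}.
\end{proposition}

\begin{proof}
If $\fc(p)=\fc(q)$ and $p\neq q$, then $\theta_0\equiv p$ and $\theta_0\equiv q$
give the same law of $D_N$. The posterior cannot concentrate at both maps, and
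its mean cannot converge to both.

For an example, take the scalar equation $\dot s=\lambda(p)s$, $s(0)=a(p)$, with
two observation times and
\[
 a(p)=\exp(e^{p_1}\cos p_2),\qquad\lambda(p)=-\exp(e^{p_1}\sin p_2),
 \qquad p\in\R^2.
\]
Here $a>0>\lambda$ and $d_p=2\fd=2$. The map $\fc$ is the complex exponential
followed by a diffeomorphism, so it is smooth with invertible Jacobian. Thus
Assumptions 2.1, 2.3, 2.5 and 3.1 of \cite{Lie} hold. However, $\fc$ is periodic
in $p_2$.
\end{proof}

This example also contradicts \cite[Lemma 2.6]{Lie}, whose proof infers global
injectivity from the inverse function theorem.

We turn to linear functionals. Let $\psi:\cX\to\R^{d_p}$ be bounded and Borel,
put $J_0=J\circ\theta_0$, and define
\begin{gather*}
 \bar\psi=(J_0^\top J_0)^{-1}\psi,\qquad v=J_0\bar\psi,\qquad
 \sigma^2=\norm{v}_\mu^2=\ang{\bar\psi,\psi}_\mu,\\
 \widehat\Psi_N=\ang{\theta_0,\psi}_\mu
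 +\frac1N\sum_{i=1}^N\ang{v(X_i),Y_i-\cG(\theta_0)(X_i)}.
\end{gather*}
The maps $\bar\psi$ and $v$ are bounded, because $\theta_0$ is bounded and $J$ is
continuous with injective values.

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Suppose the hypotheses of Theorem \ref{thm:contraction} hold, and that $\fc$ is
injective and $C^2$. Let $h_N\in\cH$ and $\rho_N\geq1$ satisfy
\begin{equation}\label{eq:approx}
 \norm{h_N}_\cH\leq\rho_N,\qquad\norm{h_N-\bar\psi}_\mu\leq\rho_N\delta_N.
\end{equation}
Then the posterior law $\nu_N$ of
$T=\sqrt N(\ang{\theta,\psi}_\mu-\widehat\Psi_N)$ satisfies
\[
 d_{\mathrm{TV}}\bigl(\nu_N,\cN(0,\sigma^2)\bigr)
 =O_P\bigl(\rho_N\sqrt N\delta_N^2\bigr).
\]
In particular, this distance tends to zero in probability if $\bar\psi\in\cH$ and
$\alpha>d/2$.
\end{theorem}

For a general noise level, the variance is $\varsigma^2\sigma^2$ in terms of the
unscaled $F$, and $\widehat\Psi_N$ is unchanged.

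\begin{proof}
If $\sigma=0$, then $T=0$ almost surely. Otherwise we rescale $\psi$ so that
$\sigma=1$. Write $h=h_N$ and $\rho=\rho_N$, and note that
$\norm{h}_\infty\leq C\rho$. By Theorem \ref{thm:contraction}(ii) there is a
constant $K$ such that
\[
 \pi_N:=\Pi_N(\norm{\theta-\theta_0}_N\geq K\mid D_N)=O_P(e^{-k}).
\]
Let $B=B(\theta_0,K+1)$. Let $\partial_h$ denote the derivative with respect to
$\theta$ in the direction $h$. Apply (G1) with a basis whose first vector is
parallel to $h$, and put $W=\sqrt k\norm{h}_\cH\,\xi_1$. (If $h=0$, put $W=0$.)
Integration by parts in $\xi_1$ gives
\begin{equation}\label{eq:ibp}
 \int(\partial_h\phi-W\phi)\rd\Pi_N=0
\end{equation}
for every bounded Borel function $\phi$ that is uniformly Lipschitz along lines
parallel to $h$. Define the remainder
\[
 U=\partial_h\log L_\theta+\sqrt N\,T-W.
\]

\emph{Step 1: the remainder for fixed $\theta$.}
Fix $\theta\in B$, and let the data have law $P_\theta$. Substituting
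$Y_i=\cG(\theta)(X_i)+\varepsilon_i$ gives
$U+W=\sum_i\bigl(\ang{\varepsilon_i,w(X_i)}+u(X_i)\bigr)$, where
\begin{align*}
 w&=J(\theta)h-v=(J(\theta)-J_0)\bar\psi+J(\theta)(h-\bar\psi),\\
 u&=\ang{\theta-\theta_0,\psi}_\mu-\ang{\cG(\theta)-\cG(\theta_0),v}.
\end{align*}
Both $F$ and $J$ are Lipschitz on bounded sets, so $\norm{w}_N\leq C\rho$ and
$\norm{u}_N\leq C$. Since $\psi=J_0^\top v$, Taylor's theorem gives
\[
 \Bigl|\int u\rd\mu\Bigr|
 =\bigl|\ang{\cG(\theta)-\cG(\theta_0)-J_0(\theta-\theta_0),v}_\mu\bigr|
 \leq C\norm{\theta-\theta_0}_\mu^2\leq C\delta^2.
\]
Thus the functions $z_\pm=\pm u/\rho+|w|^2/(2\rho^2)$ satisfy
$\norm{z_\pm}_N\leq C$ and $\int z_\pm\rd\mu\leq C\delta^2$. On bounded intervals
$e^z\leq1+z+Cz^2$, so uniformly in $\theta\in B$,
\[
 \E_\theta\,e^{\pm(U+W)/\rho}=\Bigl(\int e^{z_\pm}\rd\mu\Bigr)^N
 \leq(1+C\delta^2)^N\leq e^{Ck}.
\]

\emph{Step 2: the remainder under the posterior.}
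The variable $W$ does not depend on the data, and
$\int e^{\pm W/\rho}\rd\Pi_N\leq e^{k/2}$. By Fubini's theorem and Step 1,
\[
 \E_0\int_Be^{|U|/\rho}L_\theta\rd\Pi_N(\theta)
 =\int_B\E_\theta\,e^{|U|/\rho}\rd\Pi_N(\theta)\leq e^{Ck}.
\]
Since $Z^{-1}=O_P(e^{C_0k})$, it follows that
$\E[e^{\mathbf 1_B|U|/\rho}\mid D_N]=O_P(e^{Ck})$. By Jensen's inequality,
\begin{equation}\label{eq:U}
 \E\bigl[\mathbf 1_B|U|\bigm|D_N\bigr]=O_P(\rho k).
\end{equation}

\emph{Step 3: Stein's equation.}
Let $g:\R\to[0,1]$ be continuous, with mean $\bar g$ under $\cN(0,1)$. The
function
\[
 f(t)=e^{t^2/2}\int_{-\infty}^t(g(y)-\bar g)e^{-y^2/2}\rd y
 =-e^{t^2/2}\int_t^\infty(g(y)-\bar g)e^{-y^2/2}\rd y
\]
solves $f'(t)-tf(t)=g(t)-\bar g$. It satisfies
$|f(t)|\leq\int_0^\infty e^{-|t|y-y^2/2}\rd y\leq\min\{2,1/|t|\}$, and hence
$|f'|\leq2$.

Let $\chi(\theta)=\min\{1,(K+1-\norm{\theta-\theta_0}_N)_+\}$. This cutoff
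vanishes outside $B$ and equals $1$ on $B(\theta_0,K)$. Along lines parallel to
$h$ it is Lipschitz, with $|\partial_h\chi|\leq\norm{h}_N\leq C\rho/\delta$. For
fixed data, $L_\theta$ and $\partial_hL_\theta$ are bounded on $B$, so
\eqref{eq:ibp} applies to $\phi=\chi f(T)L_\theta$. We divide by $\sqrt NZ$, use
$\partial_hT=\sqrt N\ang{h,\psi}_\mu$ and $\ang{\bar\psi,\psi}_\mu=1$, and obtain
\[
 \E\bigl[\chi\,(g(T)-\bar g)\bigm|D_N\bigr]
 =\E\Bigl[\chi f'(T)\ang{\bar\psi-h,\psi}_\mu
 -\frac{f(T)}{\sqrt N}(\chi U+\partial_h\chi)\Bigm|D_N\Bigr].
\]
Removing $\chi$ from the left side changes it by at most $\pi_N$. Taking the
supremum over $g$ therefore gives
\[
 d_{\mathrm{TV}}\bigl(\nu_N,\cN(0,1)\bigr)
 \leq C\rho\delta+\frac2{\sqrt N}\,\E\bigl[\mathbf 1_B|U|\bigm|D_N\bigr]
 +\Bigl(1+\frac{C\rho}{\sqrt k}\Bigr)\pi_N.
\]
By \eqref{eq:U} and $\delta\leq k/\sqrt N=\sqrt N\delta^2$, each term is
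$O_P(\rho\sqrt N\delta^2)$. If $\bar\psi\in\cH$, we may take $h_N=\bar\psi$ and
$\rho_N$ constant. Finally, $\sqrt N\delta^2=N^{(d-2\alpha)/(4\alpha+2d)}$ tends
to zero for $\alpha>d/2$.
\end{proof}

\begin{remark}
Some condition linking $\psi$ to the prior is needed for a normal limit. Take the
model of Section \ref{sec:two}, a uniform $\mu$, and $\theta_0=0$. Let $\Pi'$ be
the standard Gaussian measure on the constant maps. This prior has every Sobolev
smoothness, so all hypotheses of \cite[Theorem 4.6]{Lie} hold. Choose a bounded
$\psi$ with $\int\psi\rd\mu=0$ and $\norm{\psi}_\mu>0$. Then
$\ang{\theta,\psi}_\mu=0$ under the posterior, so $\nu_N$ is a point mass,
although $\sigma^2>0$. Hence even weak convergence fails. Conditions of the type
\eqref{eq:approx} are customary; compare \cite{CR} and \cite[Section 3]{MNP}.
\end{remark}

\begin{remark}
We did not use contraction in the supremum norm \cite[Proposition 4.5]{Lie}. If
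$\cR$ embeds in $H^\beta$ and $\mu$ dominates a positive multiple of Lebesgue
measure, it follows from Theorem \ref{thm:contraction}(ii) and the interpolation
inequality
$\norm{f}_\infty\leq C\norm{f}_{L^2}^{1-\beta'/\beta}
\norm{f}_{H^\beta}^{\beta'/\beta}$ for $d/2<\beta'<\beta$. It cannot hold for all
$\mu$, since CPMs that agree on the support of $\mu$ generate data with the same
law.
\end{remark}

\section{Application to the two-compartment model}\label{sec:two}

After weight normalisation and passage to logarithmic parameters $p\in\R^4$, as
in \cite[Section 5]{Lie}, the model \eqref{eq:two} has
\begin{equation}\label{eq:matrix}
 A(p)=\begin{pmatrix}-\kappa_0-\kappa_1&\kappa_1\\
 \kappa_2&-\kappa_2\end{pmatrix},\qquad
 s_0(p)=\begin{pmatrix}y\\0\end{pmatrix}.
\end{equation}
Here $(y,\kappa_0,\kappa_1,\kappa_2)
=(D_0w_0e^{-p_2},e^{p_1-p_2},e^{p_3-p_2},e^{p_3-p_4})$, and $D_0w_0>0$ is a known
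reference dose. We prove the following proposition in Appendix \ref{app:two}.

\begin{proposition}\label{prop:two}
The model \eqref{eq:matrix} satisfies Assumption \ref{a:ode} with $\fd=2$. Its
coefficient map is smooth and injective, and $s_1(t,p)>0$ for all $t$ and $p$.
\end{proposition}

\begin{theorem}\label{thm:two}
Consider \eqref{eq:matrix} with at least four distinct observation times. Suppose
Assumption \ref{a:prior} holds and $\theta_0\in\cH$. Then, for every covariate
law $\mu$, both parts of Theorem \ref{thm:contraction} hold, and so does the
bound of Theorem \ref{thm:bvm}.
\end{theorem}

\begin{proof}
Proposition \ref{prop:two} gives Assumptions \ref{a:ode} and \ref{a:design} and
the further hypotheses on $\fc$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Neither proof takes a supremum of a random quantity over the parameter. For
contraction, the factorisation \eqref{eq:three} reduces the problem to two
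explicit Gaussian integrals and a bound on prior mass. For asymptotic normality,
the identity $\E_0[L_\theta\,\cdot\,]=\E_\theta[\,\cdot\,]$ reduces the remainder
to a sum of independent variables. The differential equation enters only through
the smoothness of $F$ and Proposition \ref{prop:stab}. The same proofs therefore
apply to any model, linear or not, in which $F$ is an injective $C^2$ map on
$\R^{d_p}$ with injective Jacobian.

\appendix

\section{Proofs of auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
For $n=0$ the equation reads $u=0$. For $n\geq1$, the function
$(\partial_t-\beta_n)u=e^{\beta_nt}(e^{-\beta_nt}u)'$ has $n-1$ distinct zeros by
Rolle's theorem, so it vanishes by induction. Then $u$ is a multiple of
$e^{\beta_nt}$ that has a zero, and so $u=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Put $\gamma=2\alpha/d$, so that $\delta^{-2}=k^\gamma$. If $\gamma\leq1$, then
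$\Gamma\leq k^\gamma\sum_j\tau_j\leq Ck$.

Let $\gamma>1$, and list the positive $\tau_j$ in decreasing order. Apply a
bounded linear extension operator from $H^\alpha$ to the Sobolev space of a torus
containing $\overline\cX$. Expand in the real trigonometric basis, ordered by
frequency. This basis is uniformly bounded, and the coefficients of $f\in\cH$
satisfy $\sum_ll^\gamma\hat f_l^2\leq C\norm{f}_\cH^2$. If
$\hat f_1=\dots=\hat f_n=0$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
 \norm{f}_\infty^2\leq Cn^{1-\gamma}\norm{f}_\cH^2.
\end{equation}
Within the span of $e_1,\dots,e_{2n}$, these $n$ linear conditions leave a
subspace of dimension at least $n$. Choose $\cH$-orthonormal elements
$f_1,\dots,f_n$ of this subspace. Each satisfies
$\norm{f_i}_\mu^2\geq\tau_{2n}$. For each $x$, we apply \eqref{eq:tail} to all
unit vectors in their span, one coordinate of $\R^{d_p}$ at a time, and obtain
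$\sum_i|f_i(x)|^2\leq Cn^{1-\gamma}$. Integration against $\mu$ gives
$n\tau_{2n}\leq Cn^{1-\gamma}$. Hence $\tau_j\leq Cj^{-\gamma}$, and
\[
 \Gamma\leq\int_0^\infty\log\bigl(1+C(k/t)^\gamma\bigr)\rd t
 =k\int_0^\infty\log(1+Ct^{-\gamma})\rd t.
\]
The last integral is finite because $\gamma>1$.
\end{proof}

\section{The coefficient map of the two-compartment model}\label{app:two}

\begin{proof}[Proof of Proposition \ref{prop:two}]
We have $s_1(t,p)=y(e^{tA})_{11}$. Conjugation by
$\operatorname{diag}(1,\sqrt{\kappa_1/\kappa_2})$ preserves this entry and turns
$A$ into a symmetric matrix with off-diagonal entries
$\sqrt{\kappa_1\kappa_2}\neq0$. Such a matrix has two distinct real eigenvalues
$\lambda_i$, and its unit eigenvectors have nonzero first entries $\zeta_i$. Thus
\eqref{eq:sum} holds with $a_i=y\zeta_i^2>0$. Simple eigenvalues and their
spectral projections depend smoothly on the matrix, so $\fc$ is smooth.

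Put $u=\kappa_0+\kappa_1$ and $w=\kappa_1\kappa_2$. The numbers
$m_j=\sum_ia_i\lambda_i^j=y(A^j)_{11}$ are polynomials in $\fc(p)$, and
\[
 m_0=y,\qquad m_1=-yu,\qquad m_2=y(u^2+w),\qquad
 m_3=-y(u^3+2uw+w\kappa_2).
\]
We solve these equations in turn for $y$, $u$, $w$ and $\kappa_2$. Then
$\kappa_1=w/\kappa_2$ and $\kappa_0=u-\kappa_1$, and taking logarithms recovers
$p$. We have divided only by positive quantities. Hence $\fc$ has a smooth left
inverse on a neighbourhood of its range. So $\fc$ is injective, and its Jacobian
is invertible by the chain rule.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPY} A.~Bhattacharya, D.~Pati and Y.~Yang, \emph{Bayesian fractional
posteriors}, Ann. Statist. \textbf{47} (2019), 39--66.

\bibitem{Bog} V.~I.~Bogachev, \emph{Gaussian measures}, American Mathematical
Society, 1998.

\bibitem{CR} I.~Castillo and J.~Rousseau, \emph{A Bernstein--von Mises theorem
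for smooth functionals in semiparametric models}, Ann. Statist. \textbf{43}
(2015), 2353--2383.

\bibitem{GGV} S.~Ghosal, J.~K.~Ghosh and A.~W.~van der Vaart, \emph{Convergence
rates of posterior distributions}, Ann. Statist. \textbf{28} (2000), 500--531.

\bibitem{Kleijn} B.~J.~K.~Kleijn, \emph{Frequentist validity of Bayesian limits},
Ann. Statist. \textbf{49} (2021), 182--202.

\bibitem{Lie} H.~C.~Lie, \emph{Bayesian inference of covariate-parameter
relationships for population modelling}, arXiv:2407.09640, 2024.

\bibitem{MNP} F.~Monard, R.~Nickl and G.~P.~Paternain, \emph{Statistical
guarantees for Bayesian uncertainty quantification in nonlinear inverse problems
with Gaussian process priors}, Ann. Statist. \textbf{49} (2021), 3255--3298.

\bibitem{Nickl} R.~Nickl, \emph{Bayesian non-linear statistical inverse
problems}, EMS Press, 2023.

\bibitem{Poh} H.~Pohjanpalo, \emph{System identifiability based on the power
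series expansion of the solution}, Math. Biosci. \textbf{41} (1978), 21--33.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and theorems in analysis
II}, Springer, 1976.

\bibitem{Rosa} P.~Rosa, \emph{Semiparametric Bernstein--von Mises theorems from
Stein's method}, arXiv:2609.37939, 2026.

\bibitem{SKF} M.~W.~Seeger, S.~M.~Kakade and D.~P.~Foster, \emph{Information
consistency of nonparametric Gaussian process methods}, IEEE Trans. Inform.
Theory \textbf{54} (2008), 2376--2382.

\bibitem{SS} F.~Seizilles and M.~Siebel, \emph{Posterior contraction under
misspecification and heteroscedasticity in non-linear inverse problems},
arXiv:2603.28177, 2026.

\bibitem{Stein} C.~Stein, \emph{A bound for the error in the normal approximation
to the distribution of a sum of dependent random variables}, Proc. Sixth Berkeley
Symp. Math. Statist. Probab., vol.~2, 1972, 583--602.

\bibitem{VZ} A.~W.~van der Vaart and J.~H.~van Zanten, \emph{Rates of contraction
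of posterior distributions based on Gaussian process priors}, Ann. Statist.
\textbf{36} (2008), 1435--1463.

\bibitem{WH} S.~Walker and N.~L.~Hjort, \emph{On Bayesian consistency}, J. R.
Stat. Soc. Ser. B \textbf{63} (2001), 811--821.

\end{thebibliography}
\end{document}
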